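# The Price of Arrivals in Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine-learned urgency labels can be used to order a radiologist's worklist. Cho, Henderson and Shmoys model this with unit jobs of weight $W$ or $1$. Each label is wrong with probability $\varepsilon$, and a job's true weight is revealed once an $\alpha$ fraction of it has been processed. Their guarantees under prediction error assume that all jobs are present at the start. We ask how much harder an adversary can make the problem by choosing when the jobs arrive.

We characterize the optimal asymptotic competitive ratio under arbitrary arrivals, give a policy that attains it, and show that the hardest inputs deliver urgent work just in time. If $\alpha\sqrt W\ge3$, arrivals cost nothing: the optimal ratio is the same as for a single batch. For fixed $\varepsilon$ and large $W$ we compute the ratio explicitly, and find a sharp transition at a value of $\alpha\sqrt W$ between $1$ and $4/3$. As $\alpha\to0$, arrivals erase the first-order benefit of predictions, and every $\varepsilon>0$ does as badly as random labels.

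## 1 Introduction

A classifier that flags suspicious medical images lets a radiologist read likely emergencies first. Its mistakes can partly be corrected, because a case that turns out to be routine can be set aside after a partial reading. Cho, Henderson and Shmoys [2] formalized this idea. They showed that a threshold rule is optimal for a batch of cases with a known urgency rate, and bounded its competitive ratio in terms of the error rates.

Worklists, however, fill up over time, and the share of emergencies changes as they do. A late emergency cannot be treated early by any scheduler, which weakens the benchmark. On the other hand, a radiologist may spend time on doubtful cases just before better candidates arrive. We therefore ask: *which arrival pattern is hardest for the best possible policy, and when is it harder than a single batch?*

Let $\mathsf{CR}^*$ and $\mathsf{CR}_0$ be the optimal asymptotic competitive ratios with and without release dates. We characterize both and attain them with one policy (Theorem 1). We then reduce the adversary's choice to just-in-time arrivals and solve the resulting extremal problem for misordered pairs of jobs (Theorem 2). For a common error rate $\varepsilon\in(0,1/2]$, we obtain the following.

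- If $\alpha\sqrt W\ge3$, then $\mathsf{CR}^*=\mathsf{CR}_0$. In all cases, $\mathsf{CR}^*\le\mathsf{CR}_0+2\varepsilon$ (Theorem 3).
- There is an explicit formula for $\mathsf{CR}^*$ when $W$ is large, and another when preemption is useless (Theorem 4). In the limit $W\to\infty$ with $\alpha\sqrt W=\kappa$, arrivals hurt exactly when $\kappa$ is below a threshold in $[1,4/3]$ (Corollary 1).
- As $\alpha\to0$, we have $\mathsf{CR}^*-1\sim 2\alpha W/(1+\sqrt{4W-3})$, whatever the value of $\varepsilon$. In contrast, $\mathsf{CR}_0-1\le\alpha$ once $\varepsilon\le1/W$ (Theorem 6).

**Related Work.** The closest work is [2]. It gives upper bounds for prediction errors without arrivals and for arrivals without errors, and leaves the combination open. It has no lower bounds on the competitive ratio of general policies. Its authors also report, without explanation by proof, that the batch was the worst case in their experiments. Our results show when this observation becomes a theorem about optimal policies, and that it fails in general.

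Imperfect priority information has been studied under stochastic arrivals by Argon and Ziya [1], Sun, Argon and Ziya [10], and Lee, Namkoong and Zeng [7]. Dugois, Fagnon and Lucarelli [3] use a classifier for job sizes in a batch. When sizes are hidden and weights are known, Jäger et al. [6] show that the optimal ratio of $2$ survives the introduction of release dates.

Spending machine time to learn about a job is the subject of scheduling with testing [4, 8]. Rozhoň [9] obtains optimal asymptotic ratios for batches of jobs with hidden lengths by sampling, passing to a fluid model, and ordering work by density. Section 3 adapts that method to hidden weights and release dates. Our fluid schedules also use the mean busy time argument of Goemans [5]. The main contribution here is the analysis of worst-case arrivals in Sections 4 and 5.

Section 2 sets up the model and Section 3 gives the policy. Section 4 analyzes the optimal ratio, Section 5 treats unequal error rates and small $\alpha$, and Section 6 lists what remains open.

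## 2 Problem Formulation

**Problem Data.** One machine processes $n$ unit jobs with release dates $r_j\ge0$. Urgent jobs have weight $W>1$ and non-urgent jobs have weight $1$. We write $\Delta=W-1$. An adversary fixes all types and release dates in advance. Each job then independently receives a label, *flagged* or *unflagged*. An urgent job is unflagged with probability $\varepsilon_0\le1/2$, and a non-urgent job is flagged with probability $\varepsilon_1\le1/2$.

**Model.** A policy sees a job and its label at its release date. It learns the type after processing the job for $\alpha\in(0,1)$ time units, and may preempt the job only at that point. Policies may randomize and may idle. The threshold of [2] is
$$\beta=\frac{\alpha}{(1-\alpha)\Delta}.$$

**Objective.** The cost is $\sum_j w_jC_j$, and $\mathsf{OPT}$ is the preemptive offline optimum with known types. We define
$$\mathsf{CR}^*=\inf_{\text{policies}}\ \limsup_{n\to\infty}\ \sup_{n\text{-job inputs}}\frac{\mathbb E(\mathsf{ALG})}{\mathsf{OPT}}.$$
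The ratio $\mathsf{CR}_0$ is defined in the same way, with all $r_j=0$. Constants in $O(\cdot)$ may depend on $\alpha$ and $W$.

**Fluid Formulation.** A *fluid instance* $I$ is a finite sequence of groups with release dates $0\le r_1\le r_2\le\cdots$. Group $i$ has urgent mass $b_i\ge0$, non-urgent mass $l_i\ge0$, and total mass $a_i=b_i+l_i>0$. The totals are $B$, $L$ and $N=B+L$. We abbreviate $b_{<i}=\sum_{j<i}b_j$, and likewise for other vectors.

Each group consists of a flagged and an unflagged *cell*. Their urgent and non-urgent masses $(h,g)$ are, respectively,
$$\big((1-\varepsilon_0)b_i,\ \varepsilon_1l_i\big)\quad\text{and}\quad\big(\varepsilon_0b_i,\ (1-\varepsilon_1)l_i\big).$$
A cell has two divisible tasks:

- *opening*, which includes completing its urgent jobs, has work $h+\alpha g$ and weight $Wh$;
- *finishing* its non-urgent jobs has work $(1-\alpha)g$ and weight $g$.

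A schedule shares the machine among released tasks. The finished fraction of a cell may never exceed its opened fraction. A task discharges its weight in proportion to the work done, and the cost is the time integral of all undischarged weight. Let $V(I)$ be the minimum cost.

The *density* of a task is its weight per unit of work. Opening has density above $1/(1-\alpha)$ exactly when the urgent fraction $p=h/(h+g)$ exceeds $\beta$. In that case we call the two tasks the *pieces* of the cell. Otherwise we merge them into one piece, of density $1+\Delta p$. All densities of pieces lie in $[1,W]$. Let $x_i^\gamma$ be the work in those pieces of group $i$ whose density exceeds $\gamma$.

Suppose that work $x_i$ is released at $r_i$ and processed without unnecessary idling. Processing it in arrival order shows that the time integral of the unprocessed work is
$$F(x)=\sum_i x_i\Big(x_{<i}+\frac{x_i}2+J_i(x)\Big),\qquad J_i(x)=\max_{j\le i}\,(r_j-x_{<j}).\tag{1}$$
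The full-information benchmark is $\Phi(I)=F(a)+\Delta F(b)$. An ordinary input is a fluid instance with one group per job. For it, $\Phi\le\mathsf{OPT}$, since all work on a job precedes its completion.

**Lemma 1.** *It is optimal always to run a released piece of highest density. Moreover,*
$$V(I)=F(a)+\int_1^WF(x^\gamma)\,d\gamma\qquad\text{and}\qquad\int_1^Wx_i^\gamma\,d\gamma=\Delta b_i.$$

*Proof.* Let $\Gamma_c(w)$ be the weight discharged by the first $w$ units of work on the pieces of cell $c$, taken in order of density. No schedule discharges more with $w$ units of work on $c$. Indeed, if $p>\beta$ then opening is the denser task, and if $p\le\beta$ then finishing is at least as dense but cannot run ahead. We may therefore treat pieces as independent divisible jobs.

The undischarged weight is the integral, over $\gamma\in[0,W]$, of the unprocessed work of density above $\gamma$. The stated rule minimizes that work at all times and for all $\gamma$ at once. Since $x^\gamma=a$ for $\gamma<1$, the first identity follows. Both sides of the second equal the weight of group $i$ minus its work. ∎

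We will need a continuity property. Writing $x^\gamma(h,g)$ for the contribution of one cell,
$$\int_0^W|x^\gamma(h,g)-x^\gamma(h',g')|\,d\gamma=O\big(|h-h'|+|g-g'|\big).\tag{2}$$
To see this, note that $x^\gamma$ is homogeneous of degree one. For $h+g=1$, the works and densities of the pieces are Lipschitz in $p$ on each side of $\beta$, and the two descriptions give the same $x^\gamma$ at $p=\beta$.

**Example.** Suppose that labels are random and $\beta\ge1$, so that preemption is useless. For a batch with $(B,L)=(9,1)$, half of all non-urgent/urgent pairs are misordered, and $V-\Phi=4.5\Delta$. Now release $(3,1)$ at time $0$ and $(6,0)$ at time $3$. The benchmark is unchanged. But three quarters of the non-urgent work is done before the second group arrives, so $V-\Phi=(1.5+4.5)\Delta=6\Delta$.

## 3 The Local $\beta$-Threshold Rule: An Optimal Policy

The rule of [2] computes posterior probabilities from a single urgency rate. An adversary can vary that rate over time, so we estimate the posteriors locally.

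**Algorithm 1 (The local $\beta$-threshold rule).**

1. Admit each job at its release date rounded up to a perfect square. Jobs with the same admission time and label form a cell.
2. Shuffle each cell uniformly. In a cell of $m$ jobs, the first $\lceil m^{2/3}\rceil$ form its *sample*. Sample jobs have top priority and are run to completion. Let $\hat p$ be the urgent fraction of the sample.
3. If $\hat p\le\beta$, the other jobs of the cell are run without preemption, in shuffled order, with index $1+\Delta\hat p$.
4. If $\hat p>\beta$, they are opened in shuffled order with index $W\hat p/(\hat p+\alpha(1-\hat p))$. An urgent job is completed at once. A non-urgent job is set aside with index $1/(1-\alpha)$.
5. Whenever the machine is free and no sample job is waiting, start an available task of highest index.

The rule does not need to know $n$, the urgency rate, or the error rates.

**Theorem 1.** *We have $\mathsf{CR}^*=\sup_I V(I)/\Phi(I)$, where $I$ ranges over fluid instances. On every input, Algorithm 1 satisfies*
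$$\mathbb E(\mathsf{ALG})\le\mathsf{CR}^*\cdot\mathsf{OPT}+O(\mathsf{OPT}^{17/18}).$$
*The same statements hold for batches, with $\mathsf{CR}_0$ in place of $\mathsf{CR}^*$ and $I$ a single group released at time $0$.*

*Proof.* **Upper bound.** Let $\tilde I$ be the fluid instance formed by the $K$ groups of jobs with a common admission time. Consider a cell $c$ of group $i$, with expected masses $(h,g)$, realized counts $(h',g')$ and size $m=h'+g'$. Let $U_j$ count the urgent jobs among its first $j$, and put
$$\delta_c=\lceil m^{2/3}\rceil+\max_{j\le m}|U_j-j\hat p|+|h'-h|+|g'-g|,\qquad \delta=1+\sum_c\delta_c.$$
The first two terms are zero for an empty cell. Hoeffding's inequality for sampling without replacement gives, conditionally on the counts,
$$\mathbb E\max_j|U_j-jh'/m|=O\big(\sqrt{m\log 2m}\big),\qquad \mathbb E|\hat p-h'/m|=O(m^{-1/3}).$$
The counts are binomial, so $\mathbb E\delta_c=O(a_i^{2/3})$. Hence $\mathbb E\delta=O(n^{2/3}K^{1/3})$.

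Now fix all random outcomes, and with them all indices. Count the finishing work of an admitted job as pending even before the job is opened. The unopened jobs of a cell form a suffix of its shuffled order, and their urgent count is within $2\delta_c$ of $\hat p$ times their number. So the weight of the admitted unfinished jobs at time $t$ is at most
$$\int_0^W\hat Q^\gamma(t)\,d\gamma+O(\delta),$$
where $\hat Q^\gamma(t)$ is the pending work that belongs to samples or has index above $\gamma$.

Whenever such work is pending, some of it is available, because an unavailable finishing task waits for an opening task of higher index. This class of work is therefore served throughout each of its busy periods, apart from at most one initial time unit. In the fluid schedule, the corresponding backlog is
$$Q^\gamma(t)=\max_{s\le t}\Big(\sum_{i:\ \tilde r_i\in[s,t]}x_i^\gamma-(t-s)\Big).$$
The same expression with realized amounts of work, plus $1$, bounds $\hat Q^\gamma(t)$.

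In cell $c$, the realized amounts are within $O(\delta_c)$ of $x^\gamma(m\hat p,m(1-\hat p))$, and these two arguments are within $O(\delta_c)$ of $(h,g)$. By (2), $\int\hat Q^\gamma(t)\,d\gamma\le\int Q^\gamma(t)\,d\gamma+O(\delta)$. Admitted jobs are pending during only $n$ units of time. Integrating over those times and adding $\sum_jw_j\tilde r_j$ gives
$$\mathbb E(\mathsf{ALG})\le V(\tilde I)+O(n^{5/3}K^{1/3}).$$

We have $\mathsf{OPT}\ge n^2/2$. Also $\mathsf{OPT}=\Omega(K^3)$, because there are $K$ distinct square admission times. The error term is thus $O(\mathsf{OPT}^{17/18})$. Finally, rounding increases $J_j$ in (1) by at most $2\sqrt{r_j}+1$. By Cauchy–Schwarz, $\Phi(\tilde I)\le\mathsf{OPT}+O(\mathsf{OPT}^{3/4})$. Since $V/\Phi\le W$, this proves the guarantee with ratio $\sup V/\Phi$.

**Lower bound.** By continuity, it suffices to treat a fluid instance $I$ with rational data. Multiply its masses and dates by a large common denominator $M$. Release $Ma_i$ jobs at time $Mr_i$, each independently urgent with probability $b_i/a_i$. At integer release dates, serving urgent jobs first costs the realized $\Phi$ plus half the total weight. The law of large numbers then gives $\mathbb E(\mathsf{OPT})=M^2(\Phi(I)+o(1))$.

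Fix a policy, a time $t$ and a job. Condition on the job's label, and let $p$ be its posterior probability of being urgent. The event that the job reaches its $\alpha$-point by time $t$ is independent of its type. Let $q$ be the probability of this event. Let $u_0,u_1\le q$ be the probabilities that the job is complete by time $t$, given that it is urgent or non-urgent. Its expected completed weight is $Wpu_0+(1-p)u_1$, and its expected processed work is at least
$$w=\alpha q+(1-\alpha)\big(pu_0+(1-p)u_1\big).$$

Let $\Gamma$ be the concave increasing function from Lemma 1 for a unit cell with urgent fraction $p$. We claim that
$$Wpu_0+(1-p)u_1\le\Gamma(w).$$
By concavity, we need only check the five vertices of $\{0\le u_0,u_1\le q\le1\}$. The three with $u_0=0$ follow from $\Gamma(w)\ge w$. The other two describe opening the whole cell and completing it, both of which a fluid schedule can do.

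Sum over jobs and labels, and use concavity again. The expected work done on the cells defines a feasible fluid schedule that discharges, by every time, at least the policy's expected completed weight. Thus $\mathbb E(\mathsf{ALG})\ge M^2V(I)$, and some fixed assignment of types has ratio at least $V(I)/\Phi(I)-o(1)$.

Both arguments preserve batches, which proves the last statement. ∎

## 4 Analysis of the Local $\beta$-Threshold Rule

### 4.1 Performance Analysis

Call $V(I)-\Phi(I)$ the *regret* of $I$. Call $I$ *just-in-time* if $r_i=b_{<i}$ for all $i$. In such an instance, each group arrives at the moment a fully informed scheduler would run out of urgent work.

**Lemma 2.** *Let $I^\circ$ be the just-in-time instance with the same sequence of groups as $I$.*

*(i) The regret of $I$ is at most that of $I^\circ$, and $\Phi(I)\ge\Phi(I^\circ)=(N^2+\Delta B^2)/2$.*

*(ii) If $I'$ has release dates $(b_{<i}-\eta)^+$ with $\eta\ge0$, then $V(I^\circ)\le V(I')+\eta\Delta B$.*

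*Proof.* Writing $r_j-x_{<j}=(b_{<j}-x_{<j})+(r_j-b_{<j})$ shows that $J_i(x)\le J_i^\circ(x)+J_i(b)$. By (1) and Lemma 1,
$$V(I)-F(a)\le V(I^\circ)-F^\circ(a)+\Delta\sum_ib_iJ_i(b).$$
The last sum equals $F(b)-F^\circ(b)$, which gives the first claim. The second holds because $J_i\ge0$ and $J_i^\circ(a)=J_i^\circ(b)=0$. For (ii), repeat the calculation using $J_i^\circ(x)\le J_i'(x)+\eta$ and $F'(a)=F^\circ(a)$. ∎

Let $R(B,L)$ be the supremum of the regret over just-in-time instances with totals $(B,L)$. Let $R_0(B,L)$ be the regret of the single batch. Both are homogeneous of degree two and vanish when $B=0$. Theorem 1 and Lemma 2 give
$$\mathsf{CR}^*=1+\sup_{\theta\ge0}\frac{2R(1,\theta)}{D(\theta)},\qquad \mathsf{CR}_0=1+\sup_{\theta\ge0}\frac{2R_0(1,\theta)}{D(\theta)},\qquad D(\theta)=W+2\theta+\theta^2.\tag{3}$$

For the rest of this section, unless stated otherwise, $\varepsilon_0=\varepsilon_1=\varepsilon\in(0,1/2]$.

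We first solve a problem without weights or $\alpha$-points. Treat every cell as one divisible piece, a uniform mixture of urgent and non-urgent work. The number of *inversions* in a schedule without idle time is the measure of pairs in which non-urgent work precedes urgent work. The time integral of unprocessed urgent work is $B^2/2$ plus this number. As in Lemma 1, it is minimized by always running a released cell with the highest urgent fraction.

Let $G(B,L)$ be the supremum of this minimum over just-in-time instances. Define
$$z(b,l)=\frac{\varepsilon bl}{\varepsilon b+(1-\varepsilon)l},\qquad e(x)=z(1-x,x),\qquad\tau=\sqrt{\frac{\varepsilon}{1-\varepsilon}}.$$
The function $z$ is concave and homogeneous of degree one, and $e$ is strictly concave.

For $\mu>0$, let $x_\mu(y)$ maximize $ye(x)-\mu x$ over $[0,1/2]$. Differentiating gives $x_\mu(y)=0$ for $y\le\mu$, and
$$x_\mu(y)=\frac{\varepsilon}{1-2\varepsilon}\left(\sqrt{\frac{(1-\varepsilon)y}{\varepsilon y+(1-2\varepsilon)\mu}}-1\right)\quad\text{for }y>\mu.$$
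At $\varepsilon=1/2$ this is read as $(1-\mu/y)/2$. The function $x_\mu$ is nondecreasing in $y$, and tends to $\tau/(1+\tau)$ as $\mu\to0$. So if $L<\tau B$, there is a $\mu\in(0,N]$ with $\int_0^Nx_\mu=L$.

**Theorem 2.** *With this choice of $\mu$,*
$$G(B,L)=\begin{cases}\varepsilon BL&\text{if }L\ge B,\\[2pt] z(B,L)\,N/2&\text{if }\tau B\le L\le B,\\[2pt] \displaystyle\int_0^Ny\,e(x_\mu(y))\,dy&\text{if }L<\tau B.\end{cases}$$
*Moreover, $G(B,L)\le\varepsilon BN/2$ whenever $L\le B$.*

*Proof.* We divide the instance into blocks, give two schedules for them, and then construct matching instances.

**Blocks.** Cutting a group into two proportional consecutive groups only postpones part of its work. It cannot lower the minimum, so we may cut groups freely.

Consider the piecewise linear walk that changes by $b_i-l_i$ along group $i$. Let $P$ be a prefix ending at a maximum of the walk, and let $U$ be the rest. Either may be empty. Every prefix of $U$ has at least as much non-urgent as urgent mass. Cut $P$ wherever the walk regains its running maximum. Then $P$ is a sequence of blocks $(b,l)$ of two kinds.

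- A *rising* block is a single group with $b\ge l$.
- A *balanced* block has $b=l$, and each of its prefixes has at least as much non-urgent as urgent mass.

We split each block into a *head* and a *tail*. The head of a rising block is its flagged cell together with $\varepsilon(b-l)$ units of its unflagged cell. The tail is the remaining $l$ units. Each is processed as a uniform mixture. For a balanced block, and also for $U$, the head is the flagged cells in arrival order and the tail is the unflagged cells in reverse order.

For either kind of block in $P$, the head has work $b$ and contains $z=z(b,l)$ non-urgent mass. The tail has work $l$ and contains $z$ urgent mass.

A rising block has $z(b-z)/2+z^2+z(l-z)/2=z(b+l)/2$ internal inversions. In a balanced block or in $U$, a non-urgent/urgent pair from different groups is inverted exactly when its earlier member is mislabeled. Within one group, the inverted fraction is $\varepsilon^2+\varepsilon(1-\varepsilon)=\varepsilon$ as well. So a balanced block also has $\varepsilon bl=z(b+l)/2$ internal inversions, and $U$ has $\varepsilon B_UL_U$.

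Both schedules begin with all the heads in arrival order. This respects the release dates. Each head starts when its block begins to arrive. Inside a balanced block or $U$, a prefix $(b',l')$ supplies flagged work $(1-\varepsilon)b'+\varepsilon l'\ge b'$. By the time the heads are done, everything has been released.

**First schedule.** Run the tails of $P$ in nondecreasing order of $l/b$, and then the tail of $U$. Let $\zeta(b,l)=ub+vl$ be any linear function with $u\ge v\ge0$ that satisfies $\zeta\ge z$ on $\{b\ge l\}$.

Take blocks $i<j$ of $P$. If the tail of $i$ runs last, the number of inversions between them is $z_ib_j+z_il_j=z_ia_j$. If the tail of $j$ runs last, it is $z_ib_j+z_jl_i\le z_ja_i$, because $z/b$ increases with $l/b$. Since $\zeta/a$ is nonincreasing in $l/b$, in both cases the number is at most $(\zeta_ia_j+\zeta_ja_i)/2$. Adding the internal inversions, $P$ has at most $\zeta_PN_P/2$ in all.

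Let $Z=\sum_iz_i\le\zeta_P$. The number of inversions between $P$ and $U$ is
$$ZB_U+\varepsilon L_UZ+(L_P-Z)\varepsilon B_U\le \zeta_PN_U/2+\varepsilon L_PB_U,$$
where we used $(1-\varepsilon)B_U+\varepsilon L_U\le N_U/2$. The total is therefore at most
$$\zeta_PN/2+\varepsilon B_UL.\tag{4}$$

The function $\zeta=\varepsilon b$ is always admissible. If $L\ge B$, then $N/2\le L$, and this choice makes (4) at most $\varepsilon BL$.

If $L\le B$, then $L\le N/2$. Also $\zeta_U\ge\zeta(1,1)B_U\ge\varepsilon B_U$, so (4) is at most $\zeta(B,L)N/2$. The choice $\zeta=\varepsilon b$ proves the last assertion of the theorem. The tangent to $z$ at $(B,L)$ has $u/v=(1-\varepsilon)L^2/(\varepsilon B^2)$, so it is admissible when $L\ge\tau B$. It gives the upper bound in the second case.

**Second schedule.** Run the tail of $U$, and then the tails of $P$ in reverse arrival order. All the work that arrives after block $i$ lies between its head and its tail. Including its internal inversions, the block contributes $z_i(a_i/2+a_{>i})$, where $a_{>i}$ is the total later mass.

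Index the mass by the amount $y\in[0,N]$ that arrives after it. Set $x(y)=l_i/a_i$ on block $i$, and $x(y)=1/2$ on $U$. Then $x(y)\le1/2$ and $\int x\le L$. Since $\varepsilon B_UL_U\le\varepsilon N_U^2/4=e(1/2)N_U^2/2$, the number of inversions is at most
$$\int_0^Ny\,e(x(y))\,dy.\tag{5}$$
Integrating $ye(x)-\mu x\le ye(x_\mu)-\mu x_\mu$ proves the upper bound in the third case.

**Matching instances.** A single group has $\varepsilon BL$ inversions. For the other cases, take any nondecreasing $x:[0,N]\to[0,1/2]$ with integral $L$. Form $k$ groups of mass $N/k$, whose non-urgent fractions are the averages of $x$ over successive intervals, starting from $y=N$.

The urgent fraction of the unflagged cells is then nondecreasing over time. Break ties in favor of the newest group. The optimal rule runs exactly the head of each group before the next arrives, and afterwards runs the tails in reverse order. The inversions between groups are those of the second schedule, and those inside groups tend to zero as $k\to\infty$. So the minimum tends to (5). Taking $x\equiv L/N$ and $x=x_\mu$ completes the proof. ∎

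As non-urgent work becomes scarce, the hardest input thus changes from a batch, to a steady stream, to a stream that grows more urgent over time. We now restore the $\alpha$-points.

**Proposition 1.** *We have $R(B,L)\le\Delta G(B,L)$, with equality if $\beta\ge1$. We also have*
$$R(B,L)\le W\,G(B,\alpha L)+\alpha L^2/2,$$
*with equality if $(1-\alpha)\varepsilon W\ge\max(1,\alpha L/B)$.*

*Proof.* If all cells are merged, a schedule without idle time exceeds $\Phi$ by $\Delta$ per inversion. When $\beta\ge1$, merging is optimal by Lemma 1.

Alternatively, do all opening before any finishing. The opening tasks form a just-in-time instance of the inversion problem, with groups $(b_i,\alpha l_i)$. If they have $X$ inversions, the cost is
$$W(B^2/2+X)+L(B+\alpha L)+(1-\alpha)L^2/2=\Phi+WX+\alpha L^2/2.$$
The matching instances of Theorem 2 have $\alpha l_i/b_i\le\max(1,\alpha L/B)$. Under the stated condition, $(1-\alpha)W\varepsilon b_i\ge\varepsilon b_i+(1-\varepsilon)\alpha l_i$. So every opening task, even an unflagged one, has density at least $1/(1-\alpha)$. Released opening work does not run out before time $B+\alpha L$, and opening everything first is optimal. ∎

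When predictions are very accurate, it can be better to preempt only flagged jobs. To cover this case, we compare $R$ directly with $R_0$. We use the three modes of [2], each of which opens all flagged work first:

- The *nonpreemptive* mode merges every cell.
- The *preemptive* mode leaves all finishing to the end.
- The *hybrid* mode opens the flagged work, finishes it, and then runs the unflagged cells merged.

For an ordering of the groups, put $S=\sum_{i\text{ before }j}(l_ib_j-b_il_j)$. Reversing the ordering negates $S$. Suppose that the flagged and unflagged cells follow orderings with values $S_0$ and $S_1$. For arbitrary error rates, the masses of misordered pairs within the two labels and between them are
$$Y_0=\tfrac12\varepsilon_1(1-\varepsilon_0)(BL+S_0),\qquad Y_1=\tfrac12\varepsilon_0(1-\varepsilon_1)(BL+S_1),\qquad Y_2=\varepsilon_0\varepsilon_1BL.$$
By the cost calculations in Proposition 1, a schedule without idle time exceeds $(N^2+\Delta B^2)/2$ by
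$$\begin{array}{ll}\Delta(Y_0+Y_1+Y_2)&\text{(nonpreemptive)},\\ \alpha W(Y_0+Y_1+Y_2)+\alpha L^2/2&\text{(preemptive)},\\ \alpha WY_0+\Delta(Y_1+Y_2)+\alpha\varepsilon_1^2L^2/2&\text{(hybrid)}.\end{array}\tag{6}$$
By Lemma 1, $R_0(B,L)$ is the least of these at $S_0=S_1=0$, and the hybrid mode is needed only if $\beta<1$, that is, if $\alpha W<\Delta$. So in an optimal batch mode, the coefficients $\sigma_0,\sigma_1$ of $Y_0,Y_1$ satisfy $\alpha\Delta\le\sigma_0\le\sigma_1$.

**Proposition 2.** *With $(\nu,\lambda)=(\varepsilon,\alpha)$,*
$$R(B,L)\le R_0(B,L)+\nu\Delta B\,(B-\lambda L/2)^+.\tag{7}$$

*Proof.* Take a just-in-time instance. Choose a prefix $P$, possibly empty, that maximizes $d=B_P-\lambda L_P$, and let $U$ be the rest. Then $B_P\ge\lambda L_P$ and $\lambda L_U\ge B_U$. Hence $T=B_PL_U-L_PB_U\ge0$.

Use the optimal batch mode, with the flagged cells in arrival order. Then $S_0=S'-T$, where $S'$ collects the pairs inside $P$ and inside $U$. For the unflagged cells, keep $P$ before $U$, but reverse both parts if $S'>0$. Then $S_1=-|S'|-T$, and
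$$\sigma_0S_0+\sigma_1S_1\le-2\alpha\Delta T.$$
Since $1-\varepsilon\ge1/2$, the value of (6) is at most $R_0-\nu\Delta\lambda T/2$.

This schedule first works on group $i$ no earlier than $(1-\varepsilon)b_{<i}+\alpha\varepsilon l_{<i}\ge b_{<i}-\nu d$. By Lemma 2(ii), the regret is at most $R_0+\nu\Delta(Bd-\lambda T/2)$. Finally, $\lambda T=Bd+B_P(\lambda L-B)$ and $d\le B_P\le B$, so
$$Bd-\lambda T/2\le B_P(B-\lambda L/2)\le B(B-\lambda L/2)^+.\qquad∎$$

To make the flagged queue run dry, the adversary must concentrate urgent jobs early. Their arrival times then help to identify them, and for $\alpha L\ge2B$ this gain covers the whole loss.

### 4.2 Competitive Analysis

**Theorem 3.** *We always have $\mathsf{CR}_0\le\mathsf{CR}^*\le\mathsf{CR}_0+2\varepsilon$. If $\alpha\sqrt W\ge3$, then $\mathsf{CR}^*=\mathsf{CR}_0$.*

*Proof.* The first statement follows from (3), (7) and $D(\theta)\ge\Delta$.

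For the second, put $s=\sqrt W$, so that $s\ge\lambda s\ge3$. We must show that $2R(1,\theta)\le(\mathsf{CR}_0-1)D(\theta)$ for all $\theta$. If $\lambda\theta\ge2$, this is immediate from (7). Otherwise $\theta=ts$ with $t<2/3$.

At $B=1$ and $S_0=S_1=0$, each line of (6) has the form $c_1L+c_2L^2$, with $c_1\ge\alpha\Delta(\varepsilon_0+\varepsilon_1)/2\ge\nu\lambda\Delta$ and $c_2\ge0$. Hence
$$R_0(1,\theta)\le tR_0(1,s)\qquad\text{and}\qquad R_0(1,s)\ge3\nu\Delta.$$
It follows that
$$\begin{aligned}\tfrac12(\mathsf{CR}_0-1)D(\theta)&\ge R_0(1,s)\frac{D(ts)}{D(s)}=R_0(1,s)\left(t+\frac{s(1-t)^2}{2(s+1)}\right)\\&\ge R_0(1,\theta)+\tfrac98\nu\Delta(1-t)^2.\end{aligned}$$
Now $\frac98(1-t)^2=1-\frac32t+\frac98(t-\frac13)^2\ge1-\lambda\theta/2$, and (7) completes the proof. ∎

For example, if $\alpha=0.4$ and $W=100$, no arrival pattern is asymptotically harder than the worst batch, at any error rate.

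We next evaluate $\mathsf{CR}^*$ in a range that includes cases where arrivals do hurt. Let $H(\theta)=(2\varepsilon W\theta+\theta^2)/D(\theta)$. Its derivative has the sign of $\varepsilon W^2+W\theta-(\varepsilon W-1)\theta^2$. If $\varepsilon W>1$, then $H$ increases up to the positive root $\bar\theta$ of this quadratic and decreases afterwards. For fixed $\varepsilon$, we have $\bar\theta\sim\sqrt W$ as $W\to\infty$.

**Theorem 4.** *If $\beta\ge1$, then $\mathsf{CR}^*=1+\sup_{\theta\ge0}2\Delta G(1,\theta)/D(\theta)$. If $\varepsilon W>1$ and $(1-\alpha)\varepsilon W\ge\max(1,\alpha\bar\theta)$, then*
$$\mathsf{CR}^*=1+\sup_{\theta\ge0}\frac{2W\,G(1,\alpha\theta)+\alpha\theta^2}{W+2\theta+\theta^2},\qquad\mathsf{CR}_0=1+\alpha H(\bar\theta).\tag{8}$$
*For fixed $\alpha$ and $\varepsilon$, the latter conditions hold for all sufficiently large $W$.*

*Proof.* The first formula, and the upper bound on $\mathsf{CR}^*$ in (8), follow from (3) and Proposition 1. For $\theta\ge1/\alpha$, the fraction in (8) equals $\alpha H(\theta)$. The supremum can therefore be restricted to $\theta\le\max(1/\alpha,\bar\theta)$, where Proposition 1 holds with equality.

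For a batch, the preemptive mode gives $2R_0(1,\theta)/D(\theta)\le\alpha H(\theta)$. The density comparison in Proposition 1 shows that this mode is optimal at $\bar\theta$. ∎

The quantity $1+\alpha H(\bar\theta)$ is the guarantee $\mathsf{CR}^\alpha$ of [2, Lemma 2]. In this range, then, no policy improves on that guarantee.

**Corollary 1.** *For each $\varepsilon\in(0,1/2]$ there is a threshold $\kappa_c(\varepsilon)\in[1,4/3]$ with the following property. Let $W\to\infty$ with $\alpha\sqrt W=\kappa>0$ fixed. Then*
$$\mathsf{CR}_0\to1+\varepsilon\kappa,\qquad\mathsf{CR}^*\to1+\sup_{t\ge0}\frac{2G(1,t)}{1+t^2/\kappa^2},$$
*and the limits agree if and only if $\kappa\ge\kappa_c(\varepsilon)$. Moreover, $\kappa_c(1/2)=1$, and $\kappa_c(\varepsilon)\to4/3$ as $\varepsilon\to0$.*

*Proof.* Formula (8) applies for large $W$, and $\alpha H(\bar\theta)\to\varepsilon\kappa$. With $t=\alpha\theta$, the fraction in (8) is
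$$\frac{2G(1,t)+t^2/(\alpha W)}{1+2t/(\alpha W)+t^2/\kappa^2}.$$
It converges uniformly in $t$, because $\alpha W\to\infty$. The two limits agree exactly when
$$2G(1,t)\le\varepsilon(\kappa+t^2/\kappa)\quad\text{for all }t\in[0,1],\tag{9}$$
since the inequality is automatic for $t\ge1$.

For $0<t<1$, the constant profile in (5) gives $G(1,t)\ge z(1,t)(1+t)/2\ge\varepsilon t$. The second inequality is strict if $\varepsilon<1/2$. The first is strict if $\varepsilon=1/2$, because the unique optimal profile is not constant. So (9) fails at $t=\kappa$ whenever $\kappa<1$.

For $\kappa\ge1$, the right side of (9) is nondecreasing in $\kappa$. At $\kappa=4/3$, Theorem 2 gives $2G(1,t)/\varepsilon\le1+t\le\frac43+\frac34t^2$. This proves that the threshold exists and lies in $[1,4/3]$.

If $\varepsilon=1/2$, then $e\le1/4$. Hence $2G(1,t)\le(1+t)^2/4\le(1+t^2)/2$, and $\kappa=1$ suffices. As $\varepsilon\to0$, we have $2G(1,2/3)/\varepsilon\to5/3$. Then (9) forces $\kappa_c+4/(9\kappa_c)\ge5/3-o(1)$, and so $\kappa_c\to4/3$. ∎

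## 5 Extensions

Theorem 1, Lemma 2 and formulas (3) and (6) hold for arbitrary error rates. In this section we allow $\varepsilon_0\ne\varepsilon_1$.

### 5.1 Unequal Error Rates

Provided that the classifier makes some false positives, arrivals still cost nothing once $W$ is large enough.

**Theorem 5.** *If $\varepsilon_1\alpha\sqrt W\ge6$, then $\mathsf{CR}^*=\mathsf{CR}_0$.*

*Proof.* Put $(\nu,\lambda)=(1,\alpha\varepsilon_1/2)$. Then $\lambda\le1$, $\lambda\sqrt W\ge3$ and $\nu\lambda\le\alpha(\varepsilon_0+\varepsilon_1)/2$. The proof of Theorem 3 therefore applies once we establish (7) for these values.

Define $P$, $U$, $d$ and $T$ as in Proposition 2, and use the optimal batch mode. Cut every flagged cell in half. Run the first halves of $P$ in arrival order and its second halves in reverse, and then do the same for $U$. Each of the two sequences is its own reverse, so $S_0=-T$. For the unflagged cells, use whichever of the arrival order and its reverse has $S_1\le0$. The value of (6) is then at most
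$$R_0-\tfrac12\sigma_0\varepsilon_1(1-\varepsilon_0)T\le R_0-\Delta\lambda T/2.$$
Work on group $i$ starts no earlier than $\lambda l_{<i}\ge b_{<i}-d$. The last paragraph of the proof of Proposition 2 now gives (7). ∎

### 5.2 Early $\alpha$-Points

When $\alpha$ is small, types are cheap to discover, and both ratios approach $1$. In a batch, a better classifier reduces the remaining loss. With arrivals, to first order, it does not.

**Theorem 6.** *Fix $W>1$, $\varepsilon_0\in(0,1/2]$ and $\varepsilon_1\in[0,1/2]$. Then*
$$\lim_{\alpha\to0}\frac{\mathsf{CR}^*-1}{\alpha}=\frac{2W}{1+\sqrt{4W-3}}.$$
*If $\varepsilon_0+\varepsilon_1\le2/W$, then $\mathsf{CR}_0\le1+\alpha$ for every $\alpha$.*

*Proof.* Open all the work in arrival order before finishing any. The opening tasks have at most $\alpha BL$ inversions, so $R(1,\theta)\le\alpha W\theta+\alpha\theta^2/2$.

For the reverse bound, fix $\delta\in(0,1)$. Release the group $(\delta,\theta)$ at time $0$ and the group $(1-\delta,0)$ at time $\delta$. Every cell has positive urgent mass. For small $\alpha$, every cell therefore has $p>\beta$, and the optimal schedule does all opening first.

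At time $\delta$, only $\alpha\theta$ units of opening work remain in the first group. In either of its cells, the ratio of non-urgent to urgent mass is at most $\theta/(\varepsilon_0\delta)$. So its unopened non-urgent mass is at most $\alpha\theta^2/(\varepsilon_0\delta)$. All other non-urgent mass is opened ahead of the entire second group, which gives
$$R(1,\theta)\ge\alpha W(1-\delta)\Big(\theta-\frac{\alpha\theta^2}{\varepsilon_0\delta}\Big)+\frac{\alpha\theta^2}2.$$
Let $\alpha\to0$ and then $\delta\to0$. By (3), the limit in the theorem is $m=\max_\theta(2W\theta+\theta^2)/D(\theta)$. The quadratic $mD(\theta)-2W\theta-\theta^2$ has a double root, so $(W-1)m^2+Wm-W^2=0$. Solving gives the stated value.

For the last claim, the preemptive line of (6) gives $2R_0(1,\theta)\le\alpha(2\theta+\theta^2)\le\alpha D(\theta)$. ∎

Arrivals can thus multiply the excess ratio by a factor of order $\sqrt W$. Perfect labels give $V=\Phi$, and hence $\mathsf{CR}^*=1$, so the limit in Theorem 6 is discontinuous at zero error. The reason is that even a few missed emergencies justify a search through the whole unflagged queue when the search is cheap. Every emergency that then arrives just in time inherits the delay.

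## 6 Discussion and Future Directions

Whether a batch is the hardest input depends on how the time needed to screen the routine cases compares with the urgent workload. When screening is substantial, the adversary gains nothing from release dates. When it is cheap, a just-in-time stream can remove the advantage of an accurate classifier.

Some questions remain. For equal error rates outside the ranges of Theorems 3 and 4, Algorithm 1 is still asymptotically optimal, and its ratio is given by (3) and lies within $2\varepsilon$ of $\mathsf{CR}_0$. We do not have an explicit formula there. The constants $3$ and $6$ in Theorems 3 and 5 have not been optimized, although Corollary 1 shows that the first cannot go below $4/3$.

Our guarantees are also asymptotic, and they concern a rule that estimates posteriors locally. The best ratio on short worklists remains open, as does the exact ratio under arrivals of the original rule of [2] with a fixed urgency rate.

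## References

[1] N. T. Argon and S. Ziya. Priority assignment under imperfect information on customer type identities. *Manufacturing & Service Operations Management* 11(4):674–693, 2009.

[2] W.-H. Cho, S. Henderson and D. Shmoys. Scheduling with predictions. arXiv:2212.10433, 2022.

[3] A. Dugois, V. Fagnon and G. Lucarelli. Robust non-clairvoyant scheduling with classification models. arXiv:2610.01343, 2026.

[4] C. Dürr, T. Erlebach, N. Megow and J. Meißner. An adversarial model for scheduling with testing. *Algorithmica*, 2020.

[5] M. X. Goemans. A supermodular relaxation for scheduling with release dates. *IPCO*, 1996.

[6] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt and P. Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044, 2022.

[7] J. Lee, H. Namkoong and Y. Zeng. Design and scheduling of an AI-based queueing system. arXiv:2406.06855, 2024.

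[8] R. Levi, T. Magnanti and Y. Shaposhnik. Scheduling with testing. *Management Science*, 2019.

[9] V. Rozhoň. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.

[10] Z. Sun, N. T. Argon and S. Ziya. When to triage in service systems with hidden customer class identities? *Production and Operations Management*, 2022.
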